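# The Radius of Validity of the Local Approximation of Contraction Coefficients for Memoryless Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Makur and Zheng proved that the contraction coefficient of a finite source-channel pair for a locally quadratic $f$-divergence tends to the coefficient for $\chi^2$-divergence when the input is confined to a shrinking divergence ball. We determine how small the ball must be for $n$ independent copies of the pair.

For Kullback-Leibler (KL) divergence, consider any finite pair whose KL and $\chi^2$ coefficients differ. We find single-letter constants $d_*,E_*>0$ such that the $n$-letter local coefficient equals the single-letter one *exactly* up to radius $(1-o(1))\,d_*n\,e^{1-nE_*}$. We construct inputs that break this equality at radius $(1+o(1))\,d_*n\,e^{1-nE_*}$.

For a class of $f$-divergences of regular growth, which contains all Hellinger divergences of positive order, we compute the limiting coefficient at radius $e^{-nE}$ for all $E>0$ with at most one exception. For a Gaussian source with additive Gaussian noise, we identify the members of this class for which the local approximation holds.

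## I. Introduction

The contraction coefficient $\eta_f$ of a source-channel pair is the largest fraction of $f$-divergence from the source that can survive the channel [2], [4], [5]. It is hard to compute in general, whereas the coefficient $\eta_{\chi^2}$ is a squared singular value. Makur and Zheng [1] related the two in both a local and a global sense. They showed that $\eta_f$ reduces to $\eta_{\chi^2}$ as the input divergence vanishes, and they bounded $\eta_f$ by a multiple of $\eta_{\chi^2}$ for a class of $f$.

They also observed that the constants in their global bounds deteriorate exponentially on product distributions. For KL divergence, tensorization repairs this. Their local theorem has a similar dependence on dimension, hidden in the order of limits, and the usual tensorization argument does not repair it. This paper determines how far the local theorem extends. For KL divergence we obtain its radius of validity, including the exponent, the polynomial factor and the leading constant.

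### A. Outline

Section II gives definitions and background. Section III states the results and compares them with earlier work. Section IV collects the estimates used in the proofs. Section V proves the sharp result for KL divergence, and Section VI treats general $f$-divergences and Gaussian pairs. Section VII lists some remaining questions.

## II. Overview of Local Contraction Coefficients

### A. $f$-Divergences and Their Growth

Let $f:[0,\infty)\to\mathbb R$ be continuous and convex, and twice differentiable at $1$ with $f(1)=0$ and $f''(1)>0$. For $R\ll P$, put $D_f(R\|P)=\mathbb E_P[f(dR/dP)]$. Rescaling $f$ and adding a multiple of $t-1$ do not change ratios of divergences, so we normalize $f'(1)=0$ and $f''(1)=1$. KL divergence $D(\cdot\|\cdot)$ then corresponds to $\psi(t)=t\log t-t+1$. Logarithms are natural.

By convexity, the function
$$\ell(s)=e^{-s}f(1+e^s),\qquad s\in\mathbb R,$$
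is positive and non-decreasing.

**Definition 1 (Growth Index).** Such an $f$ is *regular with index* $\beta\in[0,\infty]$ if
$$\sup_{s\ge0}\frac{\ell(s+1)}{\ell(s)}<\infty\qquad\text{and}\qquad\lim_{s\to\infty}\frac{\ell(cs)}{\ell(s)}=c^\beta\quad\text{for all }c\in(0,1).\tag{1}$$
Here $c^\infty=0$.

Hellinger divergences of order $\alpha\in(0,1)$ and Vincze-Le Cam divergences have index $0$. KL divergence has index $1$. Hellinger divergences of order $\alpha>1$ have index $\infty$. If $f(t)\sim t(\log t)^\beta$, the index is $\beta$.

### B. Local Contraction Coefficients

Fix a pmf $P_X$ and a channel $W$ on finite alphabets $\mathcal X,\mathcal Y$, with $P_X$ and $P_Y=P_XW$ strictly positive. Superscript $n$ denotes an $n$-fold product.

**Definition 2 (Local Contraction Coefficient).** For $\delta>0$,
$$\tau_{f,n}(\delta)=\sup_{R:\ 0<D_f(R\|P_X^n)\le\delta}\frac{D_f(RW^n\|P_Y^n)}{D_f(R\|P_X^n)}.$$
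We write $\tau_n(\delta)$ for KL divergence.

Dropping the upper constraint at $n=1$ gives $\eta_f$, and in particular $\eta_{\mathsf{KL}}$ and $\eta_{\chi^2}$. The latter is the squared maximal correlation. Both $\eta_{\mathsf{KL}}$ and $\eta_{\chi^2}$ are unchanged by taking $n$-fold products, and $\eta_{\mathsf{KL}}<1$ if and only if $\eta_{\chi^2}<1$ [2], [3].

The local approximation theorem [1, Theorem 7] therefore gives
$$\lim_{\delta\to0^+}\tau_{f,n}(\delta)=\eta_{\chi^2}\qquad\text{for each fixed }n.\tag{2}$$
Perturbing only one coordinate shows that
$$\tau_{f,n}(\delta)\ge\tau_{f,1}(\delta)\ge\eta_{\chi^2}.\tag{3}$$

If $\eta_{\chi^2}\in\{0,1\}$, every local coefficient equals $\eta_{\chi^2}$. **We assume throughout that $0<\eta_{\chi^2}<1$.**

### C. Single-Letter Quantities

For $\lambda\in[0,1)$, define
$$b(\lambda)=\max_Q\big\{D(QW\|P_Y)-\lambda D(Q\|P_X)\big\},\qquad\mathcal E(\lambda)=\frac{b(\lambda)}{1-\lambda}.\tag{4}$$
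Up to normalization, $b(\lambda)$ is a Brascamp-Lieb constant in the sense of [8]. It is positive exactly when $\lambda<\eta_{\mathsf{KL}}$.

Among the maximizers in (4), let $Q_\lambda$ be one that minimizes $D(Q\|P_X)$. Set
$$d(\lambda)=D(Q_\lambda\|P_X)-\mathcal E(\lambda),\qquad E_{\max}=b(0)=\max_xD(W(\cdot|x)\|P_Y).$$

**Proposition 1 (Single-Letter Properties).** Let $0\le\lambda<\eta_{\mathsf{KL}}$.

1. We have $d(\lambda)>0$ and $D(Q_\lambda W\|P_Y)=\mathcal E(\lambda)+\lambda d(\lambda)$.
2. The right derivative of $b$ at $\lambda$ is $-(\mathcal E(\lambda)+d(\lambda))$.
3. Every pmf $Q$ on $\mathcal X^n$ satisfies $D(QW^n\|P_Y^n)\le\lambda D(Q\|P_X^n)+nb(\lambda)$.
4. The function $\mathcal E$ is a continuous, strictly decreasing bijection from $[0,\eta_{\mathsf{KL}}]$ onto $[0,E_{\max}]$.

The proof is in Appendix A. We denote the inverse of $\mathcal E$ by $\theta:[0,E_{\max}]\to[0,\eta_{\mathsf{KL}}]$.

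## III. Main Results and Discussion

We answer three questions about (2).

1. *On how large a ball is the $n$-letter KL problem the same as the single-letter one?* Theorem 2 and Corollary 3 give the radius up to a factor $1+o(1)$.
2. *What happens on larger balls, and for other divergences?* Theorem 4 gives a single-letter formula for regular $f$.
3. *Does the local approximation hold for Gaussian pairs?* Theorem 5 shows that for regular $f$ it does exactly when $\beta\ge1$.

### A. The Sharp Radius for KL Divergence

If $\eta_{\mathsf{KL}}=\eta_{\chi^2}$, then $\tau_n(\delta)=\eta_{\chi^2}$ for all $n$ and $\delta$. Our main theorem covers all other pairs.

**Theorem 2 (Sharp Radius).** Suppose $\eta_{\chi^2}<\eta_{\mathsf{KL}}$. Fix $\lambda\in[\eta_{\chi^2},\eta_{\mathsf{KL}})$ and put
$$\Delta_n(\lambda)=d(\lambda)\,n\,e^{1-n\mathcal E(\lambda)}.$$
Fix also $\sigma\in(0,1)$ and any $\delta_0>0$ with $\tau_1(\delta_0)<\eta_{\mathsf{KL}}$. There is $c>0$ such that, for all sufficiently large $n$:

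1. If $0<\delta\le(1-\sigma)\Delta_n(\lambda)$, then $\tau_n(\delta)\le\max\{\lambda,\tau_1(\delta)\}$.
2. If $(1+\sigma)\Delta_n(\lambda)\le\delta\le\delta_0$, then $\tau_n(\delta)\ge\max\{\lambda,\tau_1(\delta)\}+c/n$.

Every sufficiently small $\delta_0$ qualifies, by (2). Taking $\lambda=\eta_{\chi^2}$ and using (3) gives the following.

**Corollary 3 (Threshold for Exact Tensorization).** Suppose $\eta_{\chi^2}<\eta_{\mathsf{KL}}$, and let $E_*=\mathcal E(\eta_{\chi^2})$ and $d_*=d(\eta_{\chi^2})$. Then
$$\inf\{\delta>0:\tau_n(\delta)\ne\tau_1(\delta)\}=(1+o(1))\,d_*\,n\,e^{1-nE_*}.$$

**Example.** Let $X$ be a uniform bit, with $W(1|1)=1$ and $W(1|0)=\frac12$. Then $\eta_{\chi^2}=\frac13$. As a function of $q=Q(0)$, the objective in (4) has second derivative
$$\frac1{q(2-q)}-\frac{\lambda}{q(1-q)}.$$
For $\lambda\ge\frac13$, the objective is convex up to some point $q_0\le\frac12$ and concave afterwards. It vanishes together with its derivative at $\frac12$. Hence $b(\lambda)=\max\{0,\log\frac43-\lambda\log2\}$ for these $\lambda$, and $\eta_{\mathsf{KL}}=\log_2\frac43$. The threshold in Corollary 3 is asymptotic to
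$$\frac{3e}{2}\log\Big(\frac32\Big)\,n\Big(\frac{27}{32}\Big)^{n/2}.$$

We now compare Theorem 2 with earlier work.

First, the proof of (2) in [1] uses a Taylor expansion, which needs the likelihood ratio to be uniformly close to $1$. The divergence constraint ensures this when $\delta\ll p_\star^n$, where $p_\star=\min_xP_X(x)$. The global bounds in [1], [5], [7] also depend on the smallest mass. Since $E_*<E_{\max}\le\log(1/p_\star)$, the true radius is always exponentially larger than $p_\star^n$. In the example, the bases are about $0.919$ and $0.5$.

Second, the closest earlier result is due to Huang and Zheng [6]. They single-letterize the quadratic approximation of the problem, and for large $n$ they take the total information budget to be much smaller than $1$. Part 1 single-letterizes the KL problem itself, with no error term. Part 2 shows that a KL budget must be exponentially small for this to hold when $\eta_{\chi^2}<\eta_{\mathsf{KL}}$.

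Third, tensorization of non-linear data processing inequalities proceeds through concave envelopes, as in [9]. The envelope has slope $\eta_{\mathsf{KL}}$ at the origin, so that method does not detect the transition.

Finally, the inputs in part 2 are mixtures $(1-\epsilon)P_X^n+\epsilon Q_\lambda^n$. Mixtures with a rare component are a known device [4], [10]. The main work is to prove that no input does better. That proof combines a defective entropy inequality with a spectral bound, in the spirit of Rothaus [11], but it must lose nothing in the constant. It also uses the blowing-up method of Ahlswede, Gács and Körner [12].

### B. Local Coefficients for Regular $f$-Divergences

**Theorem 4 (Limiting Local Coefficient).** Let $f$ be regular with index $\beta$. Suppose $\delta_n\to0$ and $-\frac1n\log\delta_n\to E\in[0,\infty)$. Then
$$\lim_{n\to\infty}\tau_{f,n}(\delta_n)=\begin{cases}\max\{\eta_{\chi^2},\,\theta(E)^\beta\},&E<E_{\max},\\[2pt] \eta_{\chi^2},&E>E_{\max}.\end{cases}\tag{5}$$
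Moreover,
$$\lim_{\delta\to0^+}\ \sup_{n\ge1}\ \tau_{f,n}(\delta)=\max\{\eta_{\chi^2},\,\eta_{\mathsf{KL}}^{\,\beta}\}.\tag{6}$$

When $\beta>0$, monotonicity in $\delta$ shows that the limit at $E=E_{\max}$ is $\eta_{\chi^2}$. We make no claim at this exponent when $\beta=0$.

Hellinger divergences of order $\alpha$ thus behave in three ways.

- For $\alpha>1$, the convergence in (2) is uniform in $n$.
- For $\alpha=1$, the limit decreases continuously from $\eta_{\mathsf{KL}}$ to $\eta_{\chi^2}$ as $E$ increases.
- For $\alpha<1$, the limit is $1$ below $E_{\max}$ and $\eta_{\chi^2}$ above it.

### C. Local Coefficients of Gaussian Random Variables

Let $X\sim\mathcal N(0,1)$, and let $Y$ be the sum of $X$ and independent $\mathcal N(0,N)$ noise, with $N>0$. Then $\eta_{\mathsf{KL}}=\eta_{\chi^2}=\rho^2$, where $\rho^2=1/(1+N)$. The KL coefficient is unchanged by a power constraint $\mathbb E_R[X^2]\le p$ with $p\ge1$ [1, Theorem 11].

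**Theorem 5 (Gaussian Local Coefficients).** Let $f$ be regular with index $\beta$, and define $\tau_{f,1}$ for this pair by optimizing over input densities. Then
$$\lim_{\delta\to0^+}\tau_{f,1}(\delta)=\rho^{2\min\{\beta,1\}}.$$
The same holds under any power constraint $p>1$.

Thus, for $\beta<1$, no bound $\eta_f\le C\eta_{\chi^2}$ holds uniformly in the noise level, even with both a divergence constraint and a power constraint. For divergences with concave $1/f''$, contraction under Gaussian noise is studied in [14].

## IV. Bounds on Input and Output Divergences

For a pair $(X,Y)$ on arbitrary alphabets, write $Th(y)=\mathbb E[h(X)\mid Y=y]$. An input with density $r$ relative to the source produces an output with density $Tr$. We will use
$$\mathbb E[Th(Y)\varphi(Y)]=\mathbb E[h(X)\varphi(Y)],\qquad\operatorname{Var}(Th)\le\eta_{\chi^2}\operatorname{Var}(h).$$
The notation $\mathbb E[Z;A]$ means $\mathbb E[Z\mathbf 1_A]$, and $\|\cdot\|$ is the $L^2$ norm.

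### A. Hypercontractivity with a Defect

Let $\mu\in[0,1)$, $M\ge1$ and $B\ge0$. Call a pair *$(\mu,M,B)$-hypercontractive* if all integrable $u,v\ge0$ satisfy
$$\mathbb E\big[u(X)^{1-\mu/M}v(Y)^{1/M}\big]\le e^{B/M}(\mathbb Eu)^{1-\mu/M}(\mathbb Ev)^{1/M}.\tag{7}$$
Take $u=h\ge0$ and $v=Th$. Markov's inequality then gives, for every $\xi>0$,
$$\mathbb E\big[h(X);\ Th(Y)>\xi h(X)^\mu\big]\le\left(\frac{e^B(\mathbb Eh)^{1-\mu}}{\xi}\right)^{1/M}\mathbb Eh.\tag{8}$$

**Lemma 6 (Hypercontractivity of Products).**

1. For $\mu\in[0,1)$ and $\zeta>0$, there is $M$ such that $(P_X^n,W^n)$ is $(\mu,M,n(b(\mu)+\zeta))$-hypercontractive for all $n$.
2. For $\mu\in(\eta_{\mathsf{KL}},1)$, there is $M$ such that $(P_X^n,W^n)$ is $(\mu,M,0)$-hypercontractive for all $n$.

Part 2 is due to Ahlswede and Gács [2]. Appendix B proves both parts using the entropic form of hypercontractivity [8], [13].

### B. Splitting a Perturbation

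**Lemma 7 (Splitting).** Given $f$ and $\gamma\in(0,\frac12]$, there are $a\in(0,\frac12)$, $K\ge1/\gamma$ and $C,c_0>0$ with the following property. Define
$$G(u)=\begin{cases}Cu,&0\le u\le K,\\ f(2+u)/u,&u>K.\end{cases}$$
For any pair and any input density $r=1+g$, put
$$g_0=g\mathbf 1\{|g|\le a\},\qquad h=|g|\mathbf 1\{|g|>a\},\qquad\epsilon=\mathbb Eh,\qquad v=Th,$$
$$D_0=\mathbb E[f(r);|g|\le a],\qquad D_1=\mathbb E[f(r);|g|>a].$$
Then
$$\tfrac12\|g_0\|^2\le(1+\gamma)D_0,\qquad f(r)\ge c_0h,\qquad\epsilon\le D_1/c_0,\tag{9}$$
and
$$\mathbb Ef(Tr)\le\tfrac{1+\gamma}{2}\|Tg_0\|^2+\mathbb E[vG(v)].\tag{10}$$

**Proof.** Choose $a$ so that
$$\frac{z^2}{2(1+\gamma)}\le f(1+z)\le\Big(1+\frac\gamma2\Big)\frac{z^2}2\qquad\text{for }|z|\le2a.$$
Convexity gives (9) with $c_0=\min\{f(1-a),f(1+a)\}/a$. Choose $K\ge1/\gamma$ with $f(2+K)\ge f(0)$.

Write $Tr=1+z+w$, where $z=Tg_0$. Then $|z|\le a$ and $|w|\le v$. There are three cases.

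- If $v>K$, then $0\le Tr\le2+v$, so $f(Tr)\le f(2+v)$.
- If $v\le K$ and $|w|\le a$, then $f(Tr)\le\frac12(1+\frac\gamma2)(z+w)^2\le\frac{1+\gamma}2z^2+Cv^2$ for a suitable $C$.
- If $v\le K$ and $|w|>a$, then $f(Tr)\le f(2+K)\le Cv^2$ once $C\ge f(2+K)/a^2$.

Taking expectations proves (10). ∎

### C. Divergences of Mixtures

**Lemma 8 (KL Divergence of a Mixture).** Let $P,Q$ be pmfs on a finite set, with $P$ strictly positive. Suppose $-\frac1n\log\epsilon_n\to E\in(0,D(Q\|P))$. Then
$$D\big((1-\epsilon_n)P^n+\epsilon_nQ^n\,\big\|\,P^n\big)=\epsilon_n\big(nD(Q\|P)+\log\epsilon_n-1+o(1)\big).$$

**Proof.** The density of the mixture is $u+V$, where $u=1-\epsilon_n$ and $V=\epsilon_nQ^n/P^n$. For $s\in(0,1)$, apply $\log(1+x)\le x^s/s$ with the exponents $s$ and $1-s$. This gives
$$0\le(u+V)\log(u+V)-u\log u-V\log V\le\frac{V^{1-s}}{s(1-s)}.$$
We have $\mathbb E_{P^n}V^{1-s}=\epsilon_n^{1-s}m(s)^n$, where
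$$m(s)=\sum_xQ(x)^{1-s}P(x)^s=1-sD(Q\|P)+O(s^2).$$
Since $E<D(Q\|P)$, this expectation is $o(\epsilon_n)$ for a small fixed $s$. Finally, $u\log u=-\epsilon_n+O(\epsilon_n^2)$ and $\mathbb E_{P^n}[V\log V]=\epsilon_n(nD(Q\|P)+\log\epsilon_n)$. ∎

**Lemma 9 ($f$-Divergence of a Mixture).** Let $f$ be regular with index $\beta<\infty$. Let $Q_k\ll P_k$ be probability measures, let $\epsilon_k\to0^+$ and $s_k\to\infty$, and put $V_k=\epsilon_k\,dQ_k/dP_k$. Suppose the $L^j(Q_k)$ norm of $(\log V_k)/s_k-1$ tends to $0$ for every finite $j$. Then
$$D_f\big((1-\epsilon_k)P_k+\epsilon_kQ_k\,\big\|\,P_k\big)=(1+o(1))\,\epsilon_k\ell(s_k).$$
Moreover, $\ell$ grows at most polynomially.

**Proof.** By (1), $\ell(2s)/\ell(s)$ is bounded for $s\ge1$. Hence there are $C',j$ such that $\ell(t)\le C'(1+|t|/s)^j\ell(s)$ for all $s\ge1$ and $t\in\mathbb R$. This proves the last assertion.

The event $\{V_k\le\epsilon_k\}$ contributes at most $f(1-\epsilon_k)=O(\epsilon_k^2)$ to the divergence. Its complement contributes
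$$\epsilon_k\,\mathbb E_{Q_k}\big[(1-\epsilon_k/V_k)\,\ell(\log(V_k-\epsilon_k));\ V_k>\epsilon_k\big].$$
Divided by $\ell(s_k)$, the integrand tends to $1$ in probability, by (1) and monotonicity. It is bounded by $C'(1+|\log V_k|/s_k)^j$, so it is uniformly integrable. ∎

## V. Proof of the Sharp Radius for KL Divergence

Fix $\lambda$ and $\sigma$ as in Theorem 2. Write $E=\mathcal E(\lambda)>0$, $d=d(\lambda)>0$ and $\Delta_n=\Delta_n(\lambda)$.

### A. Contraction of the Dependence between Coordinates

The main step compares an input with the product of its own marginals.

**Proposition 10 (Contraction of Total Correlation).** The following holds for all sufficiently large $n$. Let $D(R\|P_X^n)\le(1-\sigma)\Delta_n$, and let $\bar P=R_1\times\dots\times R_n$ be the product of the marginals of $R$. Then
$$D(RW^n\|\bar PW^n)\le\lambda D(R\|\bar P).$$

**Proof.** All $O(\cdot)$ and $o(\cdot)$ terms below are uniform in $R$. Write $\bar P_Y=\bar PW^n$.

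*Step 1: Change of reference measure.* Pinsker's inequality gives $\|R_i-P_X\|_1\le\sqrt{2\Delta_n}$. Hence
$$\omega:=\max_{x\in\mathcal X^n}\big|\log\big(\bar P(x)/P_X^n(x)\big)\big|=O(n\sqrt{\Delta_n})=o(1),$$
and also $|\log(\bar P_Y/P_Y^n)|\le\omega$. Thus part 3 of Proposition 1 holds for $(\bar P,W^n)$ with an extra term $2\omega$. Part 1 of Lemma 6 holds for this pair with $B$ increased by $3M\omega$.

From now on, $\mathbb E$ and $T$ refer to $(\bar P,W^n)$. Since $\eta_{\chi^2}^2<\lambda$, we can fix $\gamma\in(0,\frac12]$ with $(1+\gamma)^2\eta_{\chi^2}^2<\lambda$. Apply Lemma 7 with $f=\psi$ and $r=R/\bar P$. Then
$$D_0+D_1=D(R\|\bar P)\le D(R\|P_X^n)\le(1-\sigma)\Delta_n,$$
and in particular $\epsilon\le\Delta_n/c_0$.

*Step 2: The small part of the perturbation.* Let $T_i$ be the conditional expectation operator of $(R_i,W)$. Choose an orthonormal eigenbasis $\{\phi_{i,j}\}_j$ of $T_i^*T_i$ with $\phi_{i,0}=1$. These functions are uniformly bounded, since the masses of $R_i$ are bounded below. By continuity of singular values, the eigenvalues for $j\ne0$ are at most $\eta_{\chi^2}+o(1)$.

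Products of these functions form an eigenbasis of $T^*T$. Products with at least two non-constant factors have eigenvalue at most $\eta_{\chi^2}^2+o(1)$.

The remaining $O(n)$ basis functions are orthogonal to $g$, because $R$ and $\bar P$ have the same marginals. Since $|g-g_0|=h$, their inner products with $g_0$ are $O(\epsilon)$. Therefore
$$\|Tg_0\|^2\le(\eta_{\chi^2}^2+o(1))\|g_0\|^2+O(n\epsilon^2).$$
By (9) and (10), for large $n$,
$$D(RW^n\|\bar P_Y)\le\lambda D_0+\mathbb E[vG(v)]+O(n\epsilon^2).\tag{11}$$

If $\epsilon=0$, we are done. Otherwise, let $\mathbb Q$ be the law under which $X\sim h\bar P/\epsilon$ and $Y$ is the output of $W^n$. Its $Y$-marginal is $v\bar P_Y/\epsilon$. On the support of $h$, set $J=\psi(r)/h$, and define
$$Z=G(v(Y))-\lambda J(X).$$
Then $\mathbb E[vG(v)]-\lambda D_1=\epsilon\,\mathbb E_{\mathbb Q}Z$. Since $n\epsilon\to0$, it suffices by (11) to bound $\mathbb E_{\mathbb Q}Z$ above by a negative constant.

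*Step 3: Pointwise estimates.* Non-zero values of $h$ exceed $a$, and all masses of $\bar P$ are at least $e^{-O(n)}$. So $\epsilon\ge e^{-O(n)}$ and $h,v\le e^{O(n)}$. We also have
$$J\ge\max\{c_0,\ \log h-1\},\qquad G(u)\le\log\max\{u,n\}-1+o(1),\tag{12}$$
the latter uniformly in $u\ge0$. The first bound uses (9) and the fact that $r=1+h$ when $h>1$. The second follows from $G(u)-\log u\to-1$ as $u\to\infty$, by treating $u\le\sqrt n$ and $u>\sqrt n$ separately. In particular, $Z\le G(v)=O(n)$.

Let $d'=(1-\sigma/2)d$. By part 2 of Proposition 1, there are $\mu\in(\lambda,1)$ and $\zeta\in(0,\lambda d'/2)$ with
$$b(\mu)-b(\lambda)+(\mu-\lambda)(E+d')\le-4\zeta.\tag{13}$$
Apply (8) with $B=n(b(\mu)+\zeta)+o(1)$ and
$$\log\xi=n\big(b(\mu)-(1-\mu)E+2\zeta\big).$$
Since $\log\epsilon\le-nE+O(\log n)$, the event $\mathcal B=\{v(Y)>\xi h(X)^\mu\}$ has exponentially small $\mathbb Q$-probability. Using $b(\lambda)=(1-\lambda)E$ and (13), we find that outside $\mathcal B$,
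$$\log h(X)\le nd'\quad\Longrightarrow\quad\log v(Y)\le\lambda\log h(X)-2n\zeta.\tag{14}$$

*Step 4: Three sets on which there is slack.* Let $S=\{y:v(y)>e^{n\zeta}\}$. Partition the support of $h$ into
$$\begin{aligned}
A_1&=\{x:\lambda\log h(x)\le n\zeta\},\\
A_2&=\{x:n\zeta<\lambda\log h(x)\le n\lambda d'\},\\
A_3&=\{x:\log h(x)>nd',\ W^n(S|x)<1/n\},\\
A_4&=\{x:\log h(x)>nd',\ W^n(S|x)\ge1/n\},
\end{aligned}$$
and put $q_j=\mathbb Q(X\in A_j)$.

- On $A_1$ and outside $\mathcal B$, (14) gives $v\le e^{-n\zeta}$. So $Z\le-\lambda c_0+o(1)$.
- On $A_2$ and outside $\mathcal B$, (14) gives $\log\max\{v,n\}\le\lambda\log h-n\zeta/2$. So $Z\le-n\zeta/2+O(1)$ by (12).
- For $x\in A_3$, we have $\mathbb E_{\mathbb Q}[G(v)\mid X=x]\le n\zeta+O(1)$ and $\lambda J(x)\ge2n\zeta-1$.

The event $\mathcal B$ changes these contributions by at most $O(n)\mathbb Q(\mathcal B)=o(1)$. Hence
$$\mathbb E_{\mathbb Q}[Z;X\notin A_4]\le-\lambda c_0q_1-\big(\tfrac{n\zeta}2-O(1)\big)(q_2+q_3)+o(1).\tag{15}$$

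*Step 5: The set that determines the constant.* Assume $q_4>0$, since otherwise (15) finishes the proof.

Let $S^+$ be the set of points within Hamming distance $\nu n$ of $S$. For a small fixed $\nu>0$, counting neighbors gives
$$P_Y^n(S^+)\le\sum_{k\le\nu n}\binom nk\Big(\frac{|\mathcal Y|}{\min_yP_Y(y)}\Big)^kP_Y^n(S)\le e^{n\zeta/2}P_Y^n(S).$$
Markov's inequality gives $\bar P_Y(S)\le\epsilon e^{-n\zeta}$. Thus $n\bar P_Y(S^+)=o(\epsilon)$.

Every product measure $\pi$ satisfies $\pi(S)(1-\pi(S^+))\le e^{-n\nu^2}$, by the bounded differences inequality [16] applied to the distance from $S$. Therefore
$$W^n(S^+|x)\ge1-ne^{-n\nu^2}\qquad\text{for }x\in A_4.\tag{16}$$

Define the test function
$$w=v\mathbf 1\{v>n\}+n\mathbf 1_{S^+}+\epsilon/n.$$
On $A_1$ and outside $\mathcal B$ we have $v\le n$, so
$$\mathbb Ew=\epsilon\big(\mathbb Q(v(Y)>n)+o(1)\big)\le\epsilon(1-q_1+o(1)).\tag{17}$$
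On $S^+$ we have $w\ge\max\{v,n\}$, and everywhere $\log(\max\{v,n\}/w)\le O(n)$. Let $\mathbb E_4$ denote expectation under $\mathbb Q$ given $X\in A_4$. By (12) and (16),
$$\mathbb E_4Z\le\mathbb E_4\log w-\lambda\,\mathbb E_4\log h-(1-\lambda)+o(1).\tag{18}$$

Put $\epsilon_4=\epsilon q_4$. The conditional law of $X$ is $Q_4=h\mathbf 1_{A_4}\bar P/\epsilon_4$, and $D(Q_4\|\bar P)=\mathbb E_4\log h-\log\epsilon_4$. The variational formula for KL divergence and part 3 of Proposition 1 give
$$\begin{aligned}
\mathbb E_4\log w&\le D(Q_4W^n\|\bar P_Y)+\log\mathbb Ew\\
&\le\lambda(\mathbb E_4\log h-\log\epsilon_4)+n(1-\lambda)E+\log\mathbb Ew+o(1).
\end{aligned}$$
Substituting into (18),
$$\mathbb E_4Z\le(1-\lambda)(\log\epsilon_4+nE-1)+\log\frac{\mathbb Ew}{\epsilon_4}+o(1).\tag{19}$$

The radius constraint controls the first term. Indeed, (12) gives
$$\epsilon_4(nd'-1)\le D_1\le(1-\sigma)\,d\,n\,e^{1-nE}.$$
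So the first term of (19) is at most $-c_1+o(1)$, where
$$c_1=(1-\lambda)\log\frac{1-\sigma/2}{1-\sigma}>0.$$
For the second term, (17) and $\log t\le t-1$ give
$$q_4\log\frac{\mathbb Ew}{\epsilon_4}\le q_2+q_3+o(1).$$

Multiplying (19) by $q_4$ and adding (15), we obtain
$$\mathbb E_{\mathbb Q}Z\le-\lambda c_0q_1-\big(\tfrac{n\zeta}2-O(1)\big)(q_2+q_3)-c_1q_4+o(1).$$
The $q_j$ sum to $1$, so this is at most $-\min\{\lambda c_0,c_1\}+o(1)$. ∎

### B. Proof of Theorem 2

*Part 1.* Let $D(R\|P_X^n)\le\delta\le(1-\sigma)\Delta_n$, and let $\bar P$ be the product of the marginals of $R$. We have the identities
$$D(R\|P_X^n)=\sum_iD(R_i\|P_X)+D(R\|\bar P),$$
$$D(RW^n\|P_Y^n)=\sum_iD(R_iW\|P_Y)+D(RW^n\|\bar PW^n).$$
Each $D(R_i\|P_X)$ is at most $\delta$, so $D(R_iW\|P_Y)\le\tau_1(\delta)D(R_i\|P_X)$. Proposition 10 bounds the last term. Hence the ratio of the two left-hand sides is at most $\max\{\lambda,\tau_1(\delta)\}$.

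*Part 2.* Let $t=\log(1+\sigma/2)$, and take
$$R=(1-\epsilon_n)P_X^n+\epsilon_nQ_\lambda^n,\qquad\epsilon_n=e^{1+t-nE}.$$
By Proposition 1, $D(Q_\lambda\|P_X)=E+d$ and $D(Q_\lambda W\|P_Y)=E+\lambda d$. Both exceed $E$, so Lemma 8 gives
$$D(R\|P_X^n)=\epsilon_n(nd+t+o(1)),\qquad D(RW^n\|P_Y^n)=\epsilon_n(n\lambda d+t+o(1)).$$
The input divergence is $(1+\sigma/2+o(1))\Delta_n$. Therefore
$$\tau_n\big((1+\sigma)\Delta_n\big)\ge\lambda+\frac{(1-\lambda)t+o(1)}{nd}.\tag{20}$$

Pinsker's inequality and $\psi(1+z)=\frac12z^2(1+O(z))$ give $\tau_1(\delta)\le\eta_{\chi^2}+O(\sqrt\delta)$. Since $\tau_n$ is non-decreasing, (20) proves part 2 for $\delta\le n^{-3}$.

For $n^{-3}\le\delta\le\delta_0$, fix $\lambda'$ strictly between $\max\{\lambda,\tau_1(\delta_0)\}$ and $\eta_{\mathsf{KL}}$. Applying (20) with $\lambda'$ gives $\tau_n(n^{-3})\ge\lambda'$ for large $n$, which covers this range. ∎

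## VI. Proofs for Regular $f$-Divergences

### A. A Dimension-Free Upper Bound

**Proposition 11 (Local Bound from Hypercontractivity).** Let $f$ be regular with index $\beta$, let $\mu\in[0,1)$ and $M\ge1$, and assume that $\mu=0$ or $\beta>0$. Put $\kappa=0$ if $\mu=0$, and $\kappa=\mu^\beta$ otherwise.

For every $\gamma'>0$ there is $\xi_0>0$, depending only on $f,\mu,M,\gamma'$, such that every $(\mu,M,B)$-hypercontractive pair on arbitrary alphabets satisfies
$$\tau_{f,1}(\delta)\le\max\{\eta_{\chi^2},\kappa\}+\gamma'\qquad\text{whenever }e^B\delta^{1-\mu}\le\xi_0.$$

**Proof.** Apply Lemma 7 with a small $\gamma$ to an input with $D_0+D_1\le\delta$. Since $|\mathbb Eg_0|\le\epsilon$, (9) gives
$$\tfrac{1+\gamma}2\|Tg_0\|^2\le(1+\gamma)^2\eta_{\chi^2}D_0+\epsilon^2\le(1+\gamma)^2\eta_{\chi^2}D_0+c_0^{-2}\delta D_1.\tag{21}$$

For the other term of (10), define $\Lambda(0)=0$ and
$$\Lambda(u)=C\min\{u,K\}+(1+\gamma)\,\ell(\log(2u)),\qquad u>0.$$
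This function is continuous and non-decreasing. It dominates $G$, because $G(u)=(1+1/u)\,\ell(\log(1+u))$ for $u>K$.

Let $\xi=\big(e^B(\delta/c_0)^{1-\mu}\big)^{1/2}$. Both $\xi$ and $\delta$ tend to $0$ with $\xi_0$. For $u>0$, put $h_u=h\mathbf 1\{h>\gamma u\}$. Then $v\le\gamma u+Th_u$. So on $\{v>u\}$ we have $Th_u\ge(1-\gamma)v>u/2$. Applying (8) to $h_u$ gives
$$\begin{aligned}
(1-\gamma)\,\mathbb E[v;v>u]&\le\mathbb E[h_u(X);\,Th_u(Y)>u/2]\\
&\le\xi^{1/M}\mathbb Eh_u+\mathbb E[h;\,2\xi h^\mu>u].
\end{aligned}$$
Integrating against $d\Lambda(u)$,
$$(1-\gamma)\,\mathbb E[v\Lambda(v)]\le\xi^{1/M}\mathbb E[h\Lambda(h/\gamma)]+\mathbb E[h\Lambda(2\xi h^\mu)].\tag{22}$$

We have $f(r)\ge c_0h$ everywhere, and $f(r)=h\,\ell(\log h)$ when $h>1$. The first condition in (1) therefore gives $h\Lambda(h/\gamma)\le C'f(r)$, with $C'$ depending only on $f$ and $\gamma$.

We claim that for sufficiently small $\xi$,
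$$h\Lambda(2\xi h^\mu)\le(\kappa+2\gamma)f(r).\tag{23}$$
If $\mu=0$, this follows from $\Lambda(2\xi)\to0$. Otherwise $\beta>0$, so $\ell(s)\to\infty$, and (1) gives
$$\limsup_{t\to\infty}\frac{\Lambda(t^\mu)}{\ell(\log t)}\le(1+\gamma)\kappa.$$
Thus (23) holds when $2\xi\le1$ and $h$ exceeds a constant $h_0>1$. For $h\le h_0$, it holds once $\Lambda(2\xi h_0^\mu)\le2\gamma c_0$.

Combining (10) with (21)–(23),
$$\mathbb Ef(Tr)\le(1+\gamma)^2\eta_{\chi^2}D_0+\left(\frac{\kappa+2\gamma+C'\xi^{1/M}}{1-\gamma}+\frac{\delta}{c_0^2}\right)D_1.$$
Choosing first $\gamma$ and then $\xi_0$ small completes the proof. ∎

### B. Proof of Theorem 4

*Upper bounds.* We apply Proposition 11 to $(P_X^n,W^n)$, whose $\chi^2$ coefficient is $\eta_{\chi^2}$.

If $E>E_{\max}$, take $\mu=0$. If $0<E<E_{\max}$ and $\beta>0$, take $\mu\in(\theta(E),\eta_{\mathsf{KL}})$. In both cases there is $\zeta>0$ with $b(\mu)+\zeta<(1-\mu)E$. Part 1 of Lemma 6 allows $B=n(b(\mu)+\zeta)$ with $M$ fixed, and then $e^B\delta_n^{1-\mu}\to0$. This gives the upper bound in (5), after letting $\mu\downarrow\theta(E)$ in the second case.

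For $\beta>0$ and $\mu\in(\eta_{\mathsf{KL}},1)$, part 2 of Lemma 6 allows $B=0$ for all $n$. Letting $\mu\downarrow\eta_{\mathsf{KL}}$ gives the upper bound in (6), and hence in (5) at $E=0$.

In the remaining cases $\beta=0$ and the claimed value is $1$, so the data processing inequality suffices.

*Lower bounds.* By (3), we may assume $\beta<\infty$ and $E<E_{\max}$. Fix $E'\in(E,E_{\max})$, and put $\lambda=\theta(E')\in(0,\eta_{\mathsf{KL}})$ and $d=d(\lambda)$. Consider
$$R=(1-e^{-nE'})P_X^n+e^{-nE'}Q_\lambda^n.$$
By Proposition 1 and the law of large numbers for bounded variables, Lemma 9 applies with $s_n=nd$ at the input and $s_n=n\lambda d$ at the output.

The input divergence is $e^{-nE'+o(n)}$, which is eventually below $\delta_n$. The ratio of the divergences is
$$(1+o(1))\frac{\ell(n\lambda d)}{\ell(nd)}\longrightarrow\lambda^\beta.$$
Letting $E'\downarrow E$ completes (5). Taking $\delta_n=1/n$ in (5) gives the lower bound in (6). ∎

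### C. Proof of Theorem 5

*Upper bound.* Nelson's theorem [15], in its two-function form, states that
$$\mathbb E[u(X)^sv(Y)^t]\le(\mathbb Eu)^s(\mathbb Ev)^t$$
for $u,v\ge0$ and $s,t\in(0,1)$ with $(1/s-1)(1/t-1)\ge\rho^2$. For $\mu\in(\rho^2,1)$, the Gaussian pair is therefore $(\mu,M,0)$-hypercontractive when $M$ is large. For $\beta>0$, Proposition 11 and $\mu\downarrow\rho^2$ give the upper bound $\max\{\rho^2,\rho^{2\beta}\}$. For $\beta=0$, this bound is the data processing inequality.

*Lower bound.* Let $\phi(x)$ be $x$ clipped to a bounded symmetric interval. For small $t$, the density $1+t\phi$ defines an input of power $1$. As $t\to0$, its divergence vanishes and the ratio of divergences tends to $\|T\phi\|^2/\|\phi\|^2$. This tends to $\rho^2$ as the interval grows.

For $\beta<\infty$, also consider
$$R_k=(1-e^{-k})\,\mathcal N(0,1)+e^{-k}\,\mathcal N(k,1).$$
Its power is $1+k^2e^{-k}$, which is eventually below $p$. Take $s_k=k^2/2$ at the input and $s_k=\rho^2k^2/2$ at the output. In each case, $\log V_k$ has law $\mathcal N(s_k-k,2s_k)$ under the rare component, so Lemma 9 applies. The input divergence tends to $0$, and the ratio tends to $\rho^{2\beta}$. ∎

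## VII. Conclusion

For finite pairs with $\eta_{\chi^2}<\eta_{\mathsf{KL}}$, the local KL coefficient tensorizes exactly up to radius $(1+o(1))\,d_*n\,e^{1-nE_*}$, where a rare i.i.d. component first beats every single-letter perturbation. For regular $f$-divergences, the limiting local coefficient in Theorem 4 depends on $f$ only through its growth index.

Three questions remain. We have not found the polynomial factor in the radius for divergences other than KL. We have not described the transition at $E_{\max}$ for index $0$. Our assumptions also exclude $f(0)=\infty$, and hence reverse KL divergence.

## Appendix A: Proof of Proposition 1

Write $D_X(Q)=D(Q\|P_X)$ and $D_Y(Q)=D(QW\|P_Y)$. Both are continuous on the simplex, so $b$ is continuous.

*Part 1.* Since $b(\lambda)>0$, we have $Q_\lambda\ne P_X$. As $\eta_{\mathsf{KL}}<1$,
$$d(\lambda)=\frac{D_X(Q_\lambda)-D_Y(Q_\lambda)}{1-\lambda}>0.$$
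Also $D_Y(Q_\lambda)=b(\lambda)+\lambda D_X(Q_\lambda)=\mathcal E(\lambda)+\lambda d(\lambda)$.

*Part 2.* For $\mu>\lambda$,
$$-D_X(Q_\lambda)\le\frac{b(\mu)-b(\lambda)}{\mu-\lambda}\le-D_X(Q_\mu).$$
Every limit point of $Q_\mu$ as $\mu\downarrow\lambda$ is a maximizer at $\lambda$. So $\liminf D_X(Q_\mu)\ge D_X(Q_\lambda)$, and the claim follows.

*Part 3.* Let $(X^n,Y^n)$ have input law $Q$ and channel $W^n$. Then $Y^{i-1}\to X^{i-1}\to Y_i$ is a Markov chain. The chain rule and convexity give
$$D(QW^n\|P_Y^n)\le\sum_i\mathbb E\,D_Y(Q_{X_i|X^{i-1}})\le\lambda\sum_i\mathbb E\,D_X(Q_{X_i|X^{i-1}})+nb(\lambda).$$
The last sum is $D(Q\|P_X^n)$.

*Part 4.* We can write
$$\mathcal E(\lambda)=\max_Q\Big\{D_X(Q)-\frac{D_X(Q)-D_Y(Q)}{1-\lambda}\Big\}.$$
For $Q\ne P_X$, the expression in braces strictly decreases in $\lambda$. For $\lambda<\eta_{\mathsf{KL}}$, the maximum is positive and attained at such a $Q$. Finally, $\mathcal E(0)=E_{\max}$ and $\mathcal E(\eta_{\mathsf{KL}})=0$. ∎

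## Appendix B: Proof of Lemma 6

Let $P_{XY}$ be the single-letter joint law. For $Q\ll P_{XY}$, let
$$k(Q)=D(Q\|P_{XY})-D(Q_X\|P_X),$$
which is the conditional divergence of $Q_{Y|X}$ from $W$. Define
$$b_M=\max_{Q\ll P_{XY}}\big\{D(Q_Y\|P_Y)-\mu D(Q_X\|P_X)-Mk(Q)\big\}\ge0.$$

Suppose $\mathbb Eu=\mathbb Ev=1$, and that the left-hand side $L$ of (7) is positive. Put $Q=u^{1-\mu/M}v^{1/M}P_{XY}/L$. Then
$$\log L=\Big(1-\frac\mu M\Big)\mathbb E_Q\log u+\frac1M\mathbb E_Q\log v-D(Q\|P_{XY})\le\frac{b_M}M,$$
because $\mathbb E_Q\log u\le D(Q_X\|P_X)$ and $\mathbb E_Q\log v\le D(Q_Y\|P_Y)$. By homogeneity, (7) holds with $B=b_M$. Applying it to one coordinate at a time gives (7) for the product pair with $B=nb_M$.

Let $Q^M$ attain $b_M$. Since $b_M\ge0$, data processing and Pinsker's inequality give
$$\|Q_Y^M-Q_X^MW\|_1^2\le2k(Q^M)\le\frac2MD(Q_Y^M\|P_Y).\tag{24}$$
The right-hand side tends to $0$ as $M\to\infty$. Uniform continuity of $D(\cdot\|P_Y)$ yields $\limsup_Mb_M\le b(\mu)$, which proves part 1.

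Now let $\mu>\eta_{\mathsf{KL}}$, and suppose $b_M>0$ along a sequence $M\to\infty$. Then $Q_Y^M\ne P_Y$, and
$$0<b_M\le(\eta_{\mathsf{KL}}-\mu)D(Q_X^M\|P_X)+o(1).$$
Hence $Q_X^M\to P_X$ and $Q_Y^M\to P_Y$. By (24), $\|Q_Y^M-Q_X^MW\|_1=o(\|Q_Y^M-P_Y\|_1)$. The quadratic expansion of KL divergence at $P_Y$ then gives
$$D(Q_Y^M\|P_Y)=(1+o(1))D(Q_X^MW\|P_Y)\le(\eta_{\mathsf{KL}}+o(1))D(Q_X^M\|P_X).$$
This contradicts $b_M>0$ and proves part 2. ∎
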